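# Sequential Classification from Arrival Order: The Barabási–Albert Blind Spot

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markov model of misinformation spread, each repost has a type, drawn from a kernel that depends on the type of its parent and on the class of the message. We ask whether the class can be determined when the types are seen in order of arrival but the parents are hidden. We answer this for all positive kernels on affine preferential attachment cascades. For every attachment parameter but one, distinct kernels give mutually singular laws. The exception is the Barabási–Albert cascade. There, two reversible kernels give mutually absolutely continuous laws exactly when they have the same stationary law and the same positive spectral part. In particular, a tendency of reposts to differ in type from their parents cannot be reliably detected, even from an infinite cascade. We also settle the non-reversible case and compute the almost sure limit $D$ of the log-likelihood ratio divided by $\log n$. The optimal delay at error level $a$ is $a^{-1/D+o(1)}$, and it is attained by a rule with constant cost per repost. The main step is to show that the optimal nonlinear filter is asymptotically linear.

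## 1 Introduction

Toma and Huleihel [1] classify a message by following its cascade of reposts. Each repost has a type, and along every path of the cascade the types form a Markov chain whose kernel depends on the class of the message. Their multiple sequential probability ratio test (MSPRT) compares each type with the type of its parent. It reaches error level $a$ after order $\log(1/a)$ reposts.

Two of the baselines in [1] discard the parents and keep only the time-ordered types. One of them is about as accurate as the MSPRT in the reported experiments. This raises the question of what the *best* rule without parents can do. If the classes have different stationary laws, counting types is enough. Otherwise all the evidence lies in parent–child transitions, none of which is observed.

> *Which kernels can be told apart from the types in order of arrival, and how many reposts does it take?*

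We answer this for cascades that grow by affine preferential attachment.

**Related work.** Sequential detection of misinformation was studied with a single temporal Markov chain in [2], and with Markov chains on the paths of a graph in [3, 1]. The MSPRT is due to Baum and Veeravalli [4].

Our type process is known as broadcasting on a random tree. Addario-Berry, Devroye, Lugosi and Velona [5] estimate the type of the root when the tree is seen and the arrival order is hidden. For two symmetric types, Desmarais, Holmgren and Wagner [6] and Baur [7] prove limit theorems for type counts. A trace of our phenomenon can be read from [6, Theorem 2.1]: on the Barabási–Albert tree with negatively correlated types, the limiting variance equals that of fair coins. That result concerns one statistic, whereas ours concerns every test.

The closest statistical work is by Bercu and Laulin [8], who prove consistency and local asymptotic (mixed) normality for the memory parameter of the elephant random walk. This is the symmetric two-type case under *uniform* attachment, where the observed counts determine the law of the next type. Under preferential attachment that law depends on hidden degrees, so a filtering problem arises. We know of no earlier characterization of the identifiable kernels in this setting.

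We use the Pólya urn representation of preferential attachment [9, 10] and Aldous's line-breaking construction [12]. Our predictor has the form of a Kalman–Bucy filter [11] in logarithmic time. We justify it by an integration by parts of the kind used in Stein's method.

**Main contributions.** We decide, for every pair of positive kernels and every attachment parameter, whether the observed laws are singular or equivalent (Theorem 1). For two types, a separate argument gives an explicit error floor (Theorem 2). We prove that a linear recursion approximates the exact predictor with square-summable error (Theorem 3). From this we obtain the growth of the log-likelihood ratio (Theorem 4), and the optimal delay exponent together with an efficient rule attaining it (Theorem 5).

**Notation.** We write $[M]=\{0,\dots,M-1\}$ and $Z_1^n=(Z_1,\dots,Z_n)$. Positive constants $c,C,\varepsilon$ may change from line to line. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$, and $\|X\|_K=(\mathbb E|X|^K)^{1/K}$.

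We write $X_n=O_*(c_n)$ if $\|X_n\|_K\le CK^Cc_n$ for all $n\geq1$ and all integers $K\ge2$. Such bounds can be added, multiplied and passed through conditional expectations. Markov's inequality, with $K$ a small power of $n$, gives for each $\gamma>0$
$$X_n=O_*(c_n)\quad\Longrightarrow\quad\mathbb P(|X_n|>c_nn^{\gamma})\le Ce^{-n^c}.\tag{1}$$

## 2 Problem Definition

### 2.1 Information flow model

Fix $\theta>0$ and number the reposts in order of arrival. Repost $n\ge2$ picks a parent $i<n$ with probability proportional to $\theta$ plus the current number of children of $i$. The case $\theta=1$ is the Barabási–Albert tree, with the edge from the source counted in the degree of repost 1.

Types lie in a finite set $\mathcal Z$. Under hypothesis $\mathcal H_k$, $k\in[M]$, the first type $Z_1$ has law $\eta_k$. Given the tree and the earlier types, $Z_n$ has law $\alpha_k(\cdot|z)$, where $z$ is the type of its parent. The kernels are distinct, and all entries of $\eta_k$ and $\alpha_k$ are at least $c_0>0$.

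For a kernel $\alpha$ with stationary law $\mu$, let $V$ be the space of mean-zero functions in $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Define $A:V\to V$ by
$$(Af)(z)=\sum_{z'}\alpha(z'|z)f(z').$$
Since $\alpha(\cdot|z)\ge c_0\mu$, we have $\|A\|\le1-c_0$. Let $\phi_z=\mathbb 1_z/\mu(z)-1\in V$, so that $\langle\phi_z,f\rangle=f(z)$ for $f\in V$. Objects built from $\alpha_k$ carry the index $k$.

### 2.2 Problem statement

The auditor knows $\theta$ and the hypotheses, and observes only $\mathcal F_n=\sigma(Z_1^n)$. Let $\mathbb P_k$ be the law of $(Z_n)_{n\ge1}$ under $\mathcal H_k$. Let $f_k(Z_1^n)$ be the likelihood, averaged over the hidden tree, and put
$$\Lambda_n^{kj}=\log\frac{f_k(Z_1^n)}{f_j(Z_1^n)}.$$

A sequential decision rule is an $(\mathcal F_n)$-stopping time $T$ together with an $\mathcal F_T$-measurable decision $\delta$. Its error under $\mathcal H_k$ is $1-\mathbb P_k(T<\infty,\delta=k)$. It has *level* $a$ if all these errors are at most $a$. The MSPRT, with a fixed positive prior, stops at the first time $T_{\rm MSPRT}$ at which some posterior probability reaches $1/(1+a)$.

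## 3 Main Results

### 3.1 Identifiability

Define
$$\mathcal N_\sigma(A)=\{f\in V:Af=A^*f=-\sigma f\},\qquad\mathcal N(A)=\bigoplus_{\sigma>0}\mathcal N_\sigma(A).$$
The *visible part* $A^\flat$ is the operator equal to $0$ on $\mathcal N(A)$ and to $A$ on its orthogonal complement. If $\alpha$ is reversible, $A^\flat$ is obtained by replacing every negative eigenvalue of $A$ by zero.

**Theorem 1 (Identifiability).** *Let $j\ne k$. If*
$$\theta=1,\qquad\mu_k=\mu_j,\qquad A_k^\flat=A_j^\flat,\tag{2}$$
*then $\mathbb P_k$ and $\mathbb P_j$ are mutually absolutely continuous. In every other case they are mutually singular.*

Under (2), the errors of any rule under $\mathcal H_k$ and $\mathcal H_j$ sum to at least $1-d_{\rm TV}(\mathbb P_k,\mathbb P_j)>0$, however long it waits. In the simplest case this can be made explicit.

**Theorem 2 (Error floor).** *Let $\theta=1$, $\mathcal Z=\{\pm1\}$ and $0<\sigma<1$. Let $\alpha_0(z'|z)=1/2$ and $\alpha_1(z'|z)=(1-\sigma zz')/2$, with uniform initial laws. The two errors of every rule sum to at least $\sqrt{\sigma(1-\sigma)}/\pi$.*

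### 3.2 Prediction and information

Put
$$p=\frac1{1+\theta},\qquad q=\frac\theta{1+\theta},\qquad b=q-\frac12,\qquad r(\sigma)=\sqrt{b^2+pq\sigma^2}.$$
For a given kernel, let $\Pi_\sigma$ be the orthogonal projection onto $\ker(A^*A-\sigma^2)$, and define
$$R=(b^2+pqA^*A)^{1/2},\qquad B_\sigma=\Pi_\sigma\big(qA^*+r(\sigma)-b\big),\qquad B=\sum_{\sigma>0}B_\sigma.$$
The *linear predictor* is given by $x_0=0$ and
$$x_n=x_{n-1}+\frac1n\Big(B\phi_{Z_n}-\big(R+\tfrac12\big)x_{n-1}\Big).\tag{3}$$
The *exact predictor* is $m_n=\mathbb E[\phi_{Z_{n+1}}|\mathcal F_n]$, so that $\mathbb P(Z_{n+1}=z|\mathcal F_n)=\mu(z)(1+m_n(z))$. Both are functions of $Z_1^n$, bounded uniformly in $n$.

**Theorem 3 (Linear prediction).** *For every $\theta>0$ and every positive kernel there is $\varepsilon>0$ such that, under the law generated by that kernel,*
$$\rho_n:=m_n-x_n=O_*(n^{-1/2-\varepsilon}).$$

This explains the exceptional value of $\theta$. A new repost is a possible future parent, which accounts for the term $qA^*$ in $B$. Its type is also evidence about the hidden degrees, which accounts for $r(\sigma)-b$. On $\mathcal N_\sigma(A)$ the two effects have opposite signs. Since
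$$r(\sigma)^2-(b+q\sigma)^2=-2bq\sigma(1+\sigma),\tag{4}$$
they cancel exactly when $b=0$, that is, when $\theta=1$.

In the rest of this section all hypotheses have the same stationary law. Define
$$\mathbf G=\begin{pmatrix}B_k-R_k&0\\B_j&-R_j\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}B_k\\B_j\end{pmatrix},\qquad\mathbf C=\begin{pmatrix}I&-I\end{pmatrix},$$
$$h(t)=\mathbf Ce^{t\mathbf G}\mathbf B,\qquad D_{kj}=\frac12\int_0^\infty\|h(t)\|_F^2\,dt\in[0,\infty].$$

**Theorem 4 (Information growth).** *For $j\ne k$, we have $\Lambda^{kj}_n/\log n\to D_{kj}$, $\mathbb P_k$-almost surely. Moreover, $D_{kj}=0$ if and only if (2) holds, and in that case $\Lambda_n^{kj}$ has a finite limit $\mathbb P_k$-almost surely.*

### 3.3 Sequential decision rule

Replacing the exact predictors by the linear ones gives a rule that uses $O(M|\mathcal Z|^2)$ arithmetic operations per repost.

> **Algorithm 1 (Linear MSPRT).** Let $n_0=\lceil\exp\sqrt{\log(1/a)}\,\rceil$.
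> 1. For each $k$, update $x^k_n$ by (3). Put $\bar x^k_n=x^k_n$ if $1+x^k_n\ge c_0/2$ pointwise, and $\bar x_n^k=0$ otherwise.
> 2. For $n>n_0$, update $\tilde f_k(n)=\prod_{i=n_0}^{n-1}\big(1+\bar x_i^k(Z_{i+1})\big)$.
> 3. Stop at the first time $T_{\rm lin}$ at which some $k$ satisfies $\tilde f_k\ge(4M/a)\tilde f_j$ for all $j\ne k$, and return $k$.

**Theorem 5 (Asymptotic stopping time).** *Let $D_k=\min_{j\ne k}D_{kj}$, with $1/\infty=0$. The following hold as $a\to0$.*

*(i) If $D_k>0$, then $\log T_{\rm MSPRT}/\log(1/a)\to1/D_k$, $\mathbb P_k$-almost surely. If $D_k=0$, then $\mathbb P_k(T_{\rm MSPRT}=\infty)\to1$.*

*(ii) If $D_k>0$ and $0<\gamma<1/D_k$, then every family of level-$a$ rules satisfies $\mathbb P_k(T\le a^{-\gamma})\to0$.*

*(iii) If all $D_k$ are positive, then Algorithm 1 has level $a$ for all small $a$, and $\log T_{\rm lin}/\log(1/a)\to1/D_k$ in $\mathbb P_k$-probability.*

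## 4 Examples

**Independent types.** Suppose $A_k=0$. Then $h(t)=-e^{-tR_j}B_j$. If $A_ju_i=\sigma_iv_i$ is a singular value decomposition, then
$$D_{kj}=\sum_{\sigma_i>0}\frac{|q\sigma_iv_i+(r(\sigma_i)-b)u_i|^2}{4r(\sigma_i)}.\tag{5}$$
At $\theta=1$ this is $(\|A_j\|_{\rm nuc}+\operatorname{tr}A_j)/4$. For a reversible alternative it is half the sum of the positive eigenvalues of $A_j$.

**Two types.** Let $\theta=1$, and test fair coins against a symmetric kernel. If the alternative copies the parent's type with probability $3/4$, then accepting fair coins takes $a^{-4+o(1)}$ reposts. If it flips the parent's type with probability $3/4$, the two errors always sum to at least $1/(2\pi)$. With parents observed, these two problems are equally hard.

**Near the exceptional value.** For the kernels of Theorem 2, equations (4) and (5) give
$$D_{01}\sim\frac{(\theta-1)^2(1+\sigma)^2}{32\sigma}\qquad(\theta\to1).$$
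The delay exponent therefore diverges quadratically on both sides of $\theta=1$.

## 5 Proofs

We use the following representation [10, Theorem 1]. Let $\psi_n\sim{\rm Beta}(\theta,(n-1)(\theta+1))$, $n\ge2$, be independent. Give the reposts weights such that repost $n$ holds a fraction $\psi_n$ of the total weight of $1,\dots,n$. Given the weights, let each repost choose its parent independently, in proportion to weight. The resulting tree has the law of Section 2.1.

Put $\mathcal G_n=\sigma(Z_1^n,\psi_2^n)$ and $y_1=\phi_{Z_1}$. The representation says that
$$y_n=y_{n-1}+\psi_n(\phi_{Z_n}-y_{n-1}),\qquad\mathbb P(Z_n=z|\mathcal G_{n-1})=\mu(z)\big(1+A^*y_{n-1}(z)\big),\tag{6}$$
with $\psi_n$ independent of $(\mathcal G_{n-1},Z_n)$. Thus $m_n=A^*\mathbb E[y_n|\mathcal F_n]$. The vector $y_n$ is a convex combination of the $\phi_z$, so it is bounded and $1+A^*y_n\ge c_0$. The Beta moments give $\mathbb E\psi_n=q/(n-p)$ and $\psi_n=O_*(1/n)$.

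We also use Burkholder's inequality [14] in the following form. For martingale differences $d_i$ in a Hilbert space and $K\geq2$,
$$\Big\|\sum_i d_i\Big\|_K\le K\Big(\sum_i\|d_i\|_K^2\Big)^{1/2}.$$

### 5.1 Proof of Theorem 3

**Lemma 1.** *Let every eigenvalue of the matrix $F$ have real part greater than $\gamma$. Suppose that $X_1$ is bounded and*
$$X_n=X_{n-1}+\tfrac1n\big(-FX_{n-1}+d_n+O_*(n^{-\gamma})\big),$$
*where $d_n=O_*(n^{1/2-\gamma})$ are martingale differences. Then $X_n=O_*(n^{-\gamma})$.*

*Proof.* Choose $\gamma'>\gamma$ smaller than all the real parts. In a suitable norm $\|I-F/\ell\|\le1-\gamma'/\ell$ for large $\ell$, so $\|\prod_{\ell=i+1}^n(I-F/\ell)\|\le C(i/n)^{\gamma'}$. Unrolling the recursion and applying Burkholder's inequality gives
$$\|X_n\|_K\le CK^C\Big[\Big(\sum_{i\le n}(i/n)^{2\gamma'}i^{-1-2\gamma}\Big)^{1/2}+\sum_{i\le n}(i/n)^{\gamma'}i^{-1-\gamma}\Big]\le CK^Cn^{-\gamma}.\qquad\square$$

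Applying the lemma to (6), with $F=q(I-A^*)$, gives
$$y_n=O_*(n^{-\varepsilon}),\qquad m_n=O_*(n^{-\varepsilon}).\tag{7}$$

Both $m_n$ and $x_n$ are orthogonal to $\ker A$. It therefore suffices to bound $\langle\rho_n,u\rangle$ when $u,v$ are unit vectors with $Au=\sigma v$, $A^*v=\sigma u$ and $\sigma>0$. Write $r=r(\sigma)>|b|$, and set
$$g=\frac{r-b}\sigma=\frac{pq\sigma}{r+b},\qquad\zeta_n=(n-p)\psi_n-q,\qquad Y_n=\langle y_n,v\rangle,\qquad e_n=Y_n-\frac{\langle x_n,u\rangle}\sigma.$$
Then $\zeta_n=O_*(1)$ is centered, and $\langle\rho_n,u\rangle=\sigma\mathbb E[e_n|\mathcal F_n]$. We will approximate $e_n$ by a variable whose conditional mean is exactly zero.

**Step 1: the error recursion.** We have $B^*u=\sigma(qv+gu)$ and $r+\frac12=q+g\sigma$. Equations (3) and (6) therefore give
$$e_n=e_{n-1}+\tfrac1n\big(-(r+\tfrac12)e_{n-1}+d_n+O_*(1/n)\big),\tag{8}$$
where
$$d_n=\zeta_n\big(v(Z_n)-Y_{n-1}\big)-g\big(u(Z_n)-\sigma Y_{n-1}\big).$$
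These are $(\mathcal G_n)$-martingale differences. By (7),
$$d_n=\zeta_nv(Z_n)-gu(Z_n)+O_*(n^{-\varepsilon}).\tag{9}$$

**Step 2: a perturbation of the weights.** Let $c_n=n^{r-1/2}$. Hold the types fixed, and let a dot denote the derivative along the vector field
$$\sum_{i\ge2}c_i\,v(Z_i)\,\psi_i(1-\psi_i)\frac\partial{\partial\psi_i}.$$
Then $\dot y_1=0$ and
$$\dot y_n=(1-\psi_n)\dot y_{n-1}+c_nv(Z_n)\psi_n(1-\psi_n)(\phi_{Z_n}-y_{n-1}).\tag{10}$$
The Beta moment formula gives $\|1-\psi_\ell\|_K\le1-q/(\ell+K)$. By independence,
$$\Big\|\prod_{\ell=i+1}^n(1-\psi_\ell)\Big\|_K\le(3Ki/n)^q.$$
Unrolling (10), and using $r+b>0$, we obtain
$$\|\dot y_n\|_K\le CK^2n^{-q}\sum_{i\le n}i^{r+b-1}\le CK^2c_n.$$

Hence $J_n=\dot y_n/c_n$ is $O_*(1)$. By (6) and (7),
$$\mathbb E[v(Z_n)(\phi_{Z_n}-y_{n-1})|\mathcal G_{n-1}]=v+O_*(n^{-\varepsilon}).$$
Also $c_{n-1}/c_n=1-(r-\frac12)/n+O(n^{-2})$. So (10) becomes
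$$J_n=J_{n-1}+\tfrac1n\big(-(r+b)J_{n-1}+qv+\tilde d_n+O_*(n^{-\varepsilon})\big),$$
with martingale differences $\tilde d_n=O_*(1)$. Lemma 1, applied to $J_n-qv/(r+b)$, yields
$$J_n=\frac q{r+b}\,v+O_*(n^{-\varepsilon}).\tag{11}$$

**Step 3: integration by parts.** Let $\beta_i$ be the density of $\psi_i$. The function $\psi(1-\psi)\beta_i(\psi)$ vanishes at $0$ and $1$, and its derivative is $-p^{-1}((i-p)\psi-q)\beta_i(\psi)$. The joint density of $(Z_1^n,\psi_2^n)$ is
$$\eta(z_1)\prod_{i=2}^n\mu(z_i)\big(1+A^*y_{i-1}(z_i)\big)\beta_i(\psi_i).$$
Multiply this density by the vector field of Step 2, restricted to $i\le n$. For fixed $z_1^n$, the divergence of the product integrates to zero. This says that $\mathbb E[S_n|\mathcal F_n]=0$, where
$$S_n=\sum_{i=2}^nc_id_i',\qquad d_i'=\zeta_iv(Z_i)-\frac p{c_i}\cdot\frac{A^*\dot y_{i-1}(Z_i)}{1+A^*y_{i-1}(Z_i)}.$$
Since $A^*\dot y_{i-1}$ has $\mu$-mean zero, the $d_i'$ are $(\mathcal G_i)$-martingale differences. By (7), (11) and $g=pq\sigma/(r+b)$, they also satisfy (9).

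**Step 4: comparison.** Let $s_n=n^{-r-1/2}S_n$. Burkholder's inequality gives $s_n=O_*(n^{-1/2})$, so $s_n$ satisfies (8) with $d_n'$ in place of $d_n$. The martingale differences $d_n-d_n'$ are $O_*(n^{-\varepsilon})$. For $\varepsilon<\min(r,\frac12)$, Lemma 1 gives
$$e_n-s_n=O_*(n^{-1/2-\varepsilon}).$$
Conditioning on $\mathcal F_n$ and using $\mathbb E[s_n|\mathcal F_n]=0$ completes the proof. $\square$

After decreasing $\varepsilon$, Theorem 3 and (1) give, for every $j$,
$$\mathbb P_j\big(|\rho_n^j|>n^{-1/2-\varepsilon}\big)\le Ce^{-n^c}.\tag{12}$$

### 5.2 Proof of Theorem 4

We need three lemmas. The first identifies when $D_{kj}$ vanishes.

**Lemma 2.** *$D_{kj}=0$ if and only if (2) holds.*

*Proof.* Let
$$W_k(s)=(s+R_k)^{-1}B_k=\sum_{\sigma>0}\frac{B_{k,\sigma}}{s+r(\sigma)}.$$
For large $s$, the Laplace transform of $h$ is $(W_k-W_j)(I-W_k)^{-1}$. Since $r$ is injective, $D_{kj}=0$ if and only if $B_{k,\sigma}=B_{j,\sigma}$ for all $\sigma>0$. It remains to see what the operators $B_\sigma^*=(qA+r(\sigma)-b)\Pi_\sigma$ determine.

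Let $\theta\ne1$. On the range of $\Pi_\sigma$ we have $|qAf|=q\sigma|f|$, and $0<r(\sigma)-b\ne q\sigma$ by (4). Hence $\ker B_\sigma^*=\ker\Pi_\sigma$. So $B_\sigma$ determines $\Pi_\sigma$, and then $A\Pi_\sigma$. Summing over $\sigma$ recovers $A$. As the kernels are distinct, $D_{kj}>0$.

Let $\theta=1$, so that $B_\sigma^*=\frac12(A+\sigma)\Pi_\sigma$. If $A^*Af=\sigma^2f$ and $Af=-\sigma f$, then $A^*f=-\sigma f$. So the kernel of $A+\sigma$ in the range of $\Pi_\sigma$ is exactly $\mathcal N_\sigma(A)$. Let $\Pi^\flat_\sigma$ project onto its orthogonal complement in that range. Then
$$B_\sigma^*=\tfrac12(A^\flat+\sigma)\Pi_\sigma^\flat,\qquad\ker B_\sigma^*=\ker\Pi_\sigma^\flat.$$
As before, the $B_\sigma$ determine $A^\flat=\sum_{\sigma>0} A^\flat\Pi^\flat_\sigma$. Conversely, $\mathcal N(A)$ is invariant under both $A$ and $A^*$, so $\Pi_\sigma^\flat$ is the spectral projection of $(A^\flat)^*A^\flat$ at $\sigma^2$. Hence $A^\flat$ determines every $B_\sigma$. $\square$

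From now on we work under $\mathbb P_k$ and put $\Delta_n=x_n^k-x_n^j$.

**Lemma 3.** *If $D_{kj}<\infty$, then $\Delta_n=O_*(n^{-1/2})$ and $\sum_{i<n}|\Delta_i|^2/\log n\to2D_{kj}$ almost surely. If $D_{kj}=\infty$, then $\sum_{\sqrt n\le i<n}|\Delta_i|^2/\log n\to\infty$ almost surely.*

*Proof.* Let $\nu_n=\phi_{Z_n}-m^k_{n-1}$. These are bounded $(\mathcal F_n)$-martingale differences. Their conditional covariance is at least $c_0I$, and equals $I+O_*(n^{-\varepsilon})$ by (7). The vector $X_n=(x_n^k,x_n^j)$ satisfies $X_0=0$, $\Delta_n=\mathbf CX_n$ and
$$X_n=X_{n-1}+\tfrac1n\big((\mathbf G-\tfrac12)X_{n-1}+\mathbf B\nu_n+\mathbf B\rho^k_{n-1}\big).\tag{13}$$

*The finite case.* Restrict (13) to the smallest $\mathbf G$-invariant subspace containing the range of $\mathbf B$. Then take the quotient by its largest invariant subspace contained in $\ker\mathbf C$. Neither step changes $h$ or $\Delta_n$, and we keep the same notation.

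After this reduction, the entries of $e^{t\mathbf G}$ are linear combinations of the entries of $\mathbf C\mathbf G^ie^{t\mathbf G}\mathbf G^\ell\mathbf B=h^{(i+\ell)}(t)$. A square-integrable exponential polynomial decays exponentially, as do its derivatives. So all eigenvalues of $\mathbf G$ have negative real part, and Lemma 1 gives $X_n=O_*(n^{-1/2})$.

Let $U_n=\sum_{i<n}X_iX_i^{\mathsf T}$. Expanding the increments of $nX_nX_n^{\mathsf T}$ by (13), and using Theorem 3, gives
$$nX_nX_n^{\mathsf T}=\mathbf GU_n+U_n\mathbf G^{\mathsf T}+\mathbf B\mathbf B^{\mathsf T}\log n+\mathcal M_n+\sum_{i\le n}O_*(i^{-1-\varepsilon}),$$
where $\mathcal M_n$ is a martingale with increments $O_*(n^{-1/2})$. The last sum converges almost surely. Kronecker's lemma gives $\mathcal M_n=o(\log n)$ almost surely. The left side is bounded in $L^2$, so by Borel–Cantelli it is $o(\log n)$ along powers of two.

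The map $U\mapsto\mathbf GU+U\mathbf G^{\mathsf T}$ is invertible. Along powers of two we therefore have
$$\frac{U_n}{\log n}\to\int_0^\infty e^{t\mathbf G}\mathbf B\mathbf B^{\mathsf T}e^{t\mathbf G^{\mathsf T}}dt.$$
Since $\sum_{i<n}|\Delta_i|^2=\operatorname{tr}(\mathbf CU_n\mathbf C^{\mathsf T})$ is nondecreasing, the claim follows for all $n$.

*The infinite case.* Fix an integer $L\ge2$. Unrolling (13) from time $N$ gives
$$(\Delta_n)_{N<n\le LN}=w+\sum_{N<i\le LN}\mathbf T_i\nu_i+\sum_{N<i\le LN}\mathbf T_i\rho^k_{i-1},$$
where $w$ is $\mathcal F_N$-measurable and the matrices $\mathbf T_i$ are deterministic. The $n$th block of $\mathbf T_i$ is zero for $n<i$. For $n\geq i$ it equals $(in)^{-1/2}\big(h(\log(n/i))+o(1)\big)$, uniformly as $N\to\infty$. Hence
$$\sum_i\|\mathbf T_i\|_F^2\to E_L:=\int_0^{\log L}(\log L-t)\|h(t)\|_F^2\,dt.$$
The sum involving $\rho^k$ tends to zero almost surely, by Cauchy–Schwarz and (12).

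Let $\xi=\sum_i\mathbf T_i\nu_i$, and take $N$ large. Orthogonality and Burkholder's inequality give
$$\mathbb E_k[|w+\xi|^2|\mathcal F_N]\ge|w|^2+cE_L,\qquad\mathbb E_k[|w+\xi|^4|\mathcal F_N]\le C(|w|^4+E_L^2),$$
with constants independent of $L$. By the Paley–Zygmund inequality, $|w+\xi|^2\ge cE_L$ with conditional probability at least $c$.

Take $N=L^\ell$ and apply the martingale strong law to the indicators of these events. There are $(\frac12+o(1))\log n/\log L$ such blocks inside $[\sqrt n,n)$, so
$$\liminf_n\frac1{\log n}\sum_{\sqrt n\le i<n}|\Delta_i|^2\ge\frac{cE_L}{\log L}.$$
The right side tends to infinity with $L$, by monotone convergence. $\square$

Theorem 3 controls $\rho^j$ only under $\mathbb P_j$, which may be singular to $\mathbb P_k$. The next bound lets us transfer that control.

**Lemma 4.** *If $D_{kj}<\infty$, then $\mathbb E_k\Lambda_n^{kj}\le C\log n$ for $n\ge2$.*

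*Proof.* We tilt the hidden weights so that the model for $\mathcal H_j$ follows data drawn from $\mathbb P_k$.

First we define the path to be followed. Let $\Gamma$ vanish on $\ker A_j$, and let $\Gamma u=gv$ for each singular pair of $A_j$, with $g$ as in Section 5.1. Put $\hat y_0=0$ and
$$\hat y_n=\hat y_{n-1}+\tfrac1n\big(q(\phi_{Z_n}-\hat y_{n-1})+\Gamma(\phi_{Z_n}-x^j_{n-1})\big).$$
This sequence is bounded, and $A_j^*\hat y_n=x_n^j$ by induction from (3). We have $x_n^j=m_n^k-\rho_n^k-\Delta_n=O_*(n^{-\varepsilon})$, so Lemma 1 gives $\hat y_n=O_*(n^{-\varepsilon})$.

Now define $y_n'$ by the recursion in (6), with $y_1'=\phi_{Z_1}$ and new variables $\psi_n'$. Put $w_n=y_n'-\hat y_n$. After $Z_n$ is revealed, use fresh randomness to draw
$$\psi_n'\sim{\rm Beta}\big(\theta(1+\chi_n),(n-1)(\theta+1)\big),\qquad\chi_n=L\max\{0,-w_{n-1}(Z_n)\},$$
where $L$ is a large constant. Given the past and $Z_n$, the mean of $w_n-w_{n-1}$ is
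$$\tfrac1n\big(-qw_{n-1}+q\chi_n(\phi_{Z_n}-y'_{n-1})-\Gamma(\phi_{Z_n}-x_{n-1}^j)\big)+O_L(n^{-2}),$$
and its second moment is $O_L(n^{-2})$.

The function $w_{n-1}$ has $\mu$-mean zero, and every type has conditional probability at least $c_0$. Therefore, given the past, $-\chi_nw_{n-1}(Z_n)$ has mean at least $cL|w_{n-1}|^2$. Since $y'=w+\hat y$, we also have
$$-\chi_n\langle w_{n-1},y'_{n-1}\rangle\le CL|w_{n-1}|^2|\hat y_{n-1}|.$$
Finally, $\phi_{Z_n}-x^j_{n-1}$ has conditional mean $\Delta_{n-1}+\rho^k_{n-1}$. Together these give
$$\mathbb E|w_n|^2-\mathbb E|w_{n-1}|^2\le\frac1n\mathbb E\Big[-L\big(c-C|\hat y_{n-1}|\big)|w_{n-1}|^2+C|w_{n-1}||\Delta_{n-1}+\rho^k_{n-1}|\Big]+O_L(n^{-2}),$$
where $c,C$ do not depend on $L$.

The event $C|\hat y_{n-1}|>c/2$ has probability $O(1/n)$, and $w$ is bounded. Also $\mathbb E|\Delta_n+\rho_n^k|^2=O(1/n)$. Taking $Lc\ge6$ and using Young's inequality on the cross term, we get
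$$\mathbb E|w_n|^2\le(1-2/n)\mathbb E|w_{n-1}|^2+O(n^{-2}).$$
Hence $\mathbb E|w_n|^2=O(1/n)$.

We now compare the law of $(Z_1^n,\psi_2',\dots,\psi_n')$ with the law of $(Z_1^n,\psi_2^n)$ under $\mathcal H_j$, by the chain rule for relative entropy. The type at time $i$ contributes at most
$$C\,\mathbb E|m_{i-1}^k-A_j^*y'_{i-1}|^2=C\,\mathbb E|\rho^k_{i-1}+\Delta_{i-1}-A_j^*w_{i-1}|^2=O(1/i).$$
The weight contributes at most $C\,\mathbb E\chi_i^2=O(1/i)$. Indeed, when the first Beta parameter is at least $\theta$, the Fisher information in that parameter is at most the trigamma function at $\theta$. Summing over $i$, and then discarding the weights, proves the lemma. $\square$

We now prove the theorem. Write $\Lambda_n=\Lambda_n^{kj}$ and $I_n=\sum_{i<n}|m_i^k-m_i^j|^2$.

For $\mu$-densities $1+m$ and $1+m'$ bounded below, relative entropy is comparable to $|m-m'|^2$. It is asymptotic to $\frac12|m-m'|^2$ as $m,m'\to0$. Hence the compensator of $\Lambda_n$ is comparable to $I_n$, and its martingale part has predictable variation at most $CI_n$. A square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere [13, Ch. VII]. So, almost surely:

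- (a) if $I_\infty<\infty$, then $\Lambda_n$ has a finite limit;
- (b) if $I_\infty=\infty$, then $cI_n\le\Lambda_n\le CI_n$ for large $n$;
- (c) if $I_\infty=\infty$ and $m_n^k,m_n^j\to0$, then $\Lambda_n\sim I_n/2$.

Suppose $D_{kj}<\infty$. Let $\mathcal E_N\in\mathcal F_{2N}$ be the event that $|\rho_i^j|>i^{-1/2-\varepsilon}$ for some $i\in[N,2N]$. Data processing, Lemma 4 and (12) give
$$\mathbb P_k(\mathcal E_N)\le\frac{\mathbb E_k\Lambda_{2N}+\log2}{\log(1/\mathbb P_j(\mathcal E_N))}\le CN^{-c}\log N.$$
This is summable over powers of two. Hence both $\rho^j$ and $\rho^k$ are square-summable, $\mathbb P_k$-almost surely.

Since $m^k-m^j=\Delta+\rho^k-\rho^j$, Lemma 3 gives $I_n/\log n\to2D_{kj}$, and both predictors tend to zero. If $D_{kj}>0$, we apply (c). If $D_{kj}=0$, then $\mathbf C\mathbf G^i\mathbf B=0$ for all $i$, so $\Delta\equiv0$ by (13), and we apply (a).

Suppose $D_{kj}=\infty$, and fix $K$. By a change of measure and (12),
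$$\mathbb P_k\big(|\rho_i^j|>i^{-1/2-\varepsilon},\ \Lambda_i\le K\log i\big)\le Ci^Ke^{-i^c},$$
which is summable. Almost surely, for every large $n$, one of two cases therefore holds.

- Some $i\in[\sqrt n,n)$ has $\Lambda_i>K\log i$. Then $I_n\ge I_i\ge cK\log n-O(1)$, by (a) and (b).
- Every $i\in[\sqrt n,n)$ has $|\rho^j_i|\le i^{-1/2-\varepsilon}$. Then $I_n\ge\frac12\sum_{\sqrt n\le i<n}|\Delta_i|^2-O(1)$.

Lemma 3 now gives $\liminf I_n/\log n\ge cK$, with $c$ independent of $K$. By (b), $\Lambda_n/\log n\to\infty$. Together with Lemma 2, this proves the theorem. $\square$

### 5.3 Proof of Theorem 1

By (7) and the martingale strong law, the empirical law of the types converges to $\mu_k$ under $\mathbb P_k$. So $\mu_k\ne\mu_j$ implies singularity.

If $\mu_k=\mu_j$, we use the likelihood-ratio criterion [13, Ch. VII, §6]. It gives $\mathbb P_k\ll\mathbb P_j$ when $\Lambda^{kj}_n$ has a finite limit $\mathbb P_k$-almost surely, and $\mathbb P_k\perp\mathbb P_j$ when $\Lambda_n^{kj}\to\infty$ $\mathbb P_k$-almost surely. The result follows from Theorem 4, since (2) is symmetric in $j$ and $k$. $\square$

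### 5.4 Proof of Theorem 5

Parts (i) and (ii) follow from Theorem 4 by classical arguments of sequential analysis, as in [4].

(i) Let $o_n$ be the posterior odds against $\mathcal H_k$. By Theorem 4, $\mathbb P_k$-almost surely $\sup_no_n<\infty$ and $-\log o_n/\log n\to D_k$. A wrong decision requires $o_n\ge1/a$. So for all sufficiently small $a$ we have $T:=T_{\rm MSPRT}=\inf\{n:o_n\le a\}$.

If $D_k=0$, then $\inf_no_n>0$, and $T=\infty$ for small $a$. Otherwise $T$ is finite and tends to infinity, and the limit follows from $-\log o_{T-1}<\log(1/a)\le-\log o_T$.

(ii) Choose $j$ with $D_{kj}=D_k$ and $\beta\in(\gamma D_k,1)$. Let $n=\lfloor a^{-\gamma}\rfloor$. Changing measure on the event $\{T\le n,\delta=k\}$ gives
$$\mathbb P_k(T\le n)\le a+a^{1-\beta}+\mathbb P_k\big(\Lambda_n^{kj}>\beta\log(1/a)\big)\to0.$$

(iii) We first bound the probability of a wrong decision under $\mathbb P_k$. Let
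$$F(n)=\prod_{i=n_0}^{n-1}\big(1+m_i^k(Z_{i+1})\big).$$
Each $\tilde f_j/F$ is a nonnegative martingale of mean one. By the maximal inequality, the probability that one of them ever reaches $2M/a$ is at most $a/2$. Outside this event, a wrong decision requires $F/\tilde f_k\ge2$ at some time.

Since $1+m_i^k\ge c_0$, truncation occurs only when $|\rho_i^k|\ge c$. Thus $|m_i^k-\bar x_i^k|\le C|\rho_i^k|$ always. Stop $\log(F/\tilde f_k)$ at the first $i\ge n_0$ with $|\rho_i^k|>i^{-1/2-\varepsilon}$. The stopped process has increments $O(i^{-1/2-\varepsilon})$, with conditional means $O(i^{-1-2\varepsilon})$. Azuma's inequality and (12) give
$$\mathbb P_k\Big(\sup_nF(n)/\tilde f_k(n)\ge2\Big)\le Ce^{-n_0^c}=o(a).$$

We next bound the stopping time. Under $\mathbb P_k$, Lemma 1 applied to (3) gives $x_n^j\to0$ almost surely for every $j$, so truncation eventually ceases. Put $H_n=\sum_{n_0\le i<n}|\Delta_i|^2$. As $H_n\to\infty$, the compensator of $\log(\tilde f_k/\tilde f_j)$ is $(\frac12+o(1))H_n$, and its martingale part $\mathcal M$ has $\langle\mathcal M\rangle_n\le CH_n$. For fixed $a$, Lemma 3 and the martingale strong law show that the rule stops almost surely. Hence it has level $a$ for small $a$.

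Now let $\gamma>1/D_k$ and $n=\lceil a^{-\gamma}\rceil$. Since $\log n_0=o(\log n)$, Lemma 3 gives $H_n/\log n\to2D_{kj}$. The Dubins–Savage inequality [15] states that, for $s,t>0$,
$$\mathbb P\big(\exists i:\ -\mathcal M_i\ge s+t\langle\mathcal M\rangle_i\big)\le\frac1{1+st}.$$
Take $t$ small and fixed, and $s=\sqrt{\log n}$. With probability tending to one, $\tilde f_k(n)/\tilde f_j(n)\ge4M/a$ for all $j\ne k$, so $T_{\rm lin}\le n$. Part (ii) gives the matching lower bound. $\square$

### 5.5 Proof of Theorem 2

This proof does not use Theorems 3 or 4. Let $t_1<t_2<\cdots$ be the points of a Poisson process of intensity $t\,dt$, as in [12], with $t_0=0$ and $l_i=t_i-t_{i-1}$. The density of $t_1^n$ is $t_1\cdots t_ne^{-t_n^2/2}$. The ratios $l_i/t_i$, $i\geq 2$, are independent ${\rm Beta}(1,2(i-1))$ variables, so the $l_i$ serve as the weights for $\theta=1$.

Fix $z_1^n$ with $z_1\ne z_2$, and let $s_i=\sum_{\ell\le i}l_\ell z_\ell$. Then
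$$2^nf_1(z_1^n)=\int_{\mathbb R_+^n}t_ne^{-t_n^2/2}\prod_{i=2}^n(t_{i-1}-\sigma z_is_{i-1})\,dl_1\cdots dl_n.\tag{14}$$

Let $Q(t,s)=(t^2-\sigma s^2)/2$ and $Q_i=Q(t_i,s_i)$. The derivative of $Q$ in the direction $(1,z)$ is $t-\sigma zs$, which is positive when $|s|\le t$ and $t>0$. Hence the $Q_i$ increase. Moreover, for $i\ge3$ the map
$$(t_{i-1},s_{i-1},l_i)\longmapsto(t_i,s_i,Q_{i-1})$$
is injective, and its absolute Jacobian is exactly the $i$th factor of the product in (14).

Also $dl_1\,dl_2=\frac12dt_2\,ds_2$. The factor with $i=2$ is $(1+\sigma)t_1$, which is at most $(1+\sigma)\sqrt{2Q_2/(1-\sigma)}$. Change variables successively and enlarge the domain to $0<Q_2<\dots<Q_n$. Integrating out $Q_2,\dots,Q_{n-1}$ gives
$$2^nf_1(z_1^n)\le\frac{1+\sigma}{\sqrt{2(1-\sigma)}}\int_{t>0,\,Q>0}\frac{\Gamma(3/2)\,Q^{n-3/2}}{\Gamma(n-1/2)}\,te^{-t^2/2}\,dt\,ds.$$
Here $t\,dt\,ds=dQ\,ds$ and $e^{-t^2/2}=e^{-Q}e^{-\sigma s^2/2}$. The integral is therefore $\Gamma(3/2)\sqrt{2\pi/\sigma}$, and
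$$2^nf_1(z_1^n)\le C_\sigma:=\frac{\pi(1+\sigma)}{2\sqrt{\sigma(1-\sigma)}}.$$

Since $f_0\equiv2^{-n}$ and $C_\sigma\ge1$, we have, for every $n\ge2$,
$$\sum_{z_1^n}\min(f_0,f_1)\ge\frac{\mathbb P_1(Z_1\ne Z_2)}{C_\sigma}=\frac{\sqrt{\sigma(1-\sigma)}}\pi.$$
The left side decreases to $1-d_{\rm TV}(\mathbb P_0,\mathbb P_1)$, which bounds the sum of the two errors from below. $\square$

## 6 Conclusion

On an affine preferential attachment cascade, the types in order of arrival determine the kernel unless the cascade is Barabási–Albert. In that case they determine exactly the stationary law and the visible part $A^\flat$. When $0<D_k<\infty$, hiding the parents turns a logarithmic delay into a polynomial one, and a linear recursion attains the optimal exponent.

When $D_k=\infty$, our results give a delay of $a^{-o(1)}$ but not its exact order. We have also assumed positive kernels and a known attachment parameter. The corresponding classification for an unknown $\theta$, or for non-affine attachment, remains open.
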